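# Violators of a Random Sample: Sharper Tail Estimates for Degenerate LP-Type Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an optimization problem is solved subject to a random subset of its constraints, some of the remaining constraints are usually violated. For nondegenerate LP-type problems, Gärtner and Welzl proved a Chernoff-type estimate for their number. For degenerate problems of combinatorial dimension $d$, the best known general estimate is Calafiore's. It consists of the $d$ terms of a binomial tail that suffice in the nondegenerate case, and one additional term.

We show that the additional term can be multiplied by $d/(d+1)$ at every threshold, and by $1/2$ if $d=2$. This follows from a bound for sampling without replacement, valid for all samples whose optimal value is defined. In dimension two the bound is the exact worst case, for every number of constraints, sample size and threshold. It is also exact for thresholds one and two, and whenever a certain Steiner system exists, which for each threshold happens in infinitely many dimensions. In the remaining cases, the fraction of the additional term that can be saved is determined up to an absolute constant factor.

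## 1. Introduction

Many algorithms in geometric optimization begin by solving the problem for a random subset of its constraints. Their efficiency depends on the number $V_r$ of constraints that violate the solution of a sample of size $r$. For an *LP-type problem* [19] with $n$ constraints and combinatorial dimension $d$, the sampling lemma of Gärtner and Welzl [9] bounds the expectation of $V_r$ by $d(n-r)/(r+1)$. Their main theorem [9, Theorem 4.8] states that for *nondegenerate* problems, $r\ge d$ and $\lambda\ge0$,

$$\operatorname{prob}\Big(V_r\ge(1+\lambda)d\,\frac nr\Big)\le\exp\Big(-\frac{\lambda^2}{2(1+\lambda)}\,d\Big).\tag{1}$$

For general problems they obtained an estimate with an extra logarithm, and they asked whether nondegenerate problems have the largest tails. Perturbation does not settle this, since removing degeneracy may increase the dimension [17].

Further progress came from learning theory and scenario optimization, where constraints are drawn independently and one studies the *risk*, the probability that a fresh constraint is violated. Campi and Garatti [4] found the exact worst case for convex programs in $d$ variables. Bounds without nondegeneracy and without the logarithm were given in [2] and [8]. The strongest result for LP-type problems is due to Calafiore [3]. Put $\beta_j=\binom rj\varepsilon^j(1-\varepsilon)^{r-j}$, and let $P_{r,d}(\varepsilon)$ be the worst-case probability that the risk exceeds $\varepsilon$. He proves that, for $r\ge d\ge2$,

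$$\beta_0+\dots+\beta_{d-1}+\pi_d\,\beta_d\ \le\ P_{r,d}(\varepsilon)\ \le\ \beta_0+\dots+\beta_{d-1}+\beta_d.\tag{2}$$

Here $\pi_d$ is the Turán density of the complete $d$-uniform hypergraph on $d+1$ vertices; in particular $\pi_2=1/2$. Nondegenerate problems do not need the term $\beta_d$, so they are not the worst ones. This term dominates the sum for large $r$. Calafiore also ties its coefficient to $\pi_d$ in the limit $\varepsilon\to1$, and he gives a version of the upper bound for sampling without replacement.

In this paper we improve the upper bound in (2) for every $d\ge2$ and every $\varepsilon$, and we close the gap for $d=2$. We work in the finite setting of [9] and obtain the statements about independent constraints as limits.

### *The Tail Estimate*

Fix a dimension $d\ge2$, a threshold $k\ge1$, and set $m:=k+d$. For $n\ge m$ and $0\le r\le n$, define

$$\tau(h):=\frac1{\binom nr}\left[\sum_{j=0}^{d-1}\binom mj\binom{n-m}{r-j}+h\binom{n-m}{r-d}\right].$$

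To interpret this, mark $m$ of the $n$ constraints and choose $h$ of the $d$-element sets of marked constraints. Then $\tau(h)$ is the probability that the marked part of a random $r$-element set has fewer than $d$ elements or is one of the chosen sets.

For regular, nondegenerate problems, the distribution of $V_r$ does not depend on the problem [5], [16], [9, Theorem 4.1], and $\operatorname{prob}(V_r\ge k)$ equals $\tau\big(\binom{m-1}{d-1}\big)$. The analogue of the upper bound in (2) is $\tau\big(\binom md\big)$. Our bound uses the number

$$\gamma(k,d):=\begin{cases}\big\lfloor m^2/4\big\rfloor,&\text{if } d=2,\\[4pt]\Big\lfloor\dfrac d{d+1}\dbinom md\Big\rfloor,&\text{if } d\ge3.\end{cases}$$

Throughout, a sample whose value is undefined (an unbounded linear program, say) is not counted in the event $V_r\ge k$.

**Theorem 1.1.** *Let $d\ge2$, $k\ge1$, $n\ge m=k+d$, and $0\le r\le n$.*

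(i) *Every LP-type problem with $n$ constraints and combinatorial dimension at most $d$ satisfies*
$$\operatorname{prob}(V_r\ge k)\le\tau(\gamma(k,d)).$$

(ii) *Some such problem attains equality, for all $r$ simultaneously, if $d=2$, if $k\le2$, or if a Steiner system $S(k-1,k,m)$ exists. For every $k\ge3$, the last condition holds for infinitely many $d$.*

(iii) *In all cases, some such problem satisfies*
$$\operatorname{prob}(V_r\ge k)\ge\tau\left(\Big(1-\frac{6.239}{d+1}\Big)\binom md\right).$$

The main contribution is (i). Parts (ii) and (iii) compare it with a finite form of the lower bound in (2), using known results on designs and Turán systems.

The next section recalls LP-type problems and describes the lower bound construction. Section 3 proves the theorem. Section 4 derives bounds for violator sets, higher moments and other sampling models, including the improvement of (2).

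## 2. LP-Type Problems

Let $S$ be a set of $n$ constraints. Let $\varphi$ assign to each subset of $S$ a value in a linearly ordered set, whose least element $\perp$ stands for "undefined." The *violators* of $R\subseteq S$ form the set

$$V(R):=\{s\in S\setminus R\mid\varphi(R\cup\{s\})\ne\varphi(R)\}.$$

**Definition 2.1** [19], [9]. The pair $(S,\varphi)$ is an *LP-type problem* if the following hold for all $R\subseteq Q\subseteq S$:

(i) $\varphi(R)\le\varphi(Q)$ (*monotonicity*), and

(ii) if $\varphi(R)=\varphi(Q)\ne\perp$, then $V(R)=V(Q)$ (*locality*).

It has *combinatorial dimension at most $d$* if every $R\subseteq S$ has a subset $B$ with $|B|\le d$ and $\varphi(B)=\varphi(R)$.

We make no assumption about uniqueness of the minimal such sets $B$, so degenerate problems are included.

For a uniformly random $r$-element set $R$, let $V_r:=|V(R)|$ if $\varphi(R)\neq\perp$, and $V_r:=0$ otherwise. With the threshold $k$ fixed, call a set $R$ *heavy* if $\varphi(R)\ne\perp$ and $|V(R)|\ge k$, and *light* otherwise. Our task is to count the heavy sets of size $r$.

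**Fact 2.2.** *Let $(S,\varphi)$ have combinatorial dimension at most $d$.*

(i) *Every $R$ with $|R|\ge d$ has a subset $B$ with $|B|=d$ and $\varphi(B)=\varphi(R)$. If $R$ is heavy, then $V(B)=V(R)$, and $B$ is heavy.*

(ii) *If $B\subseteq Q$ and $Q\cap V(B)\ne\emptyset$, then $\varphi(Q)>\varphi(B)$.*

(iii) *If $|B|=d$ and $s\in V(B)$, then $\varphi((B\setminus\{b\})\cup\{s\})>\varphi(B)$ for some $b\in B$.*

*Proof.* For (i), take a subset of size at most $d$ with value $\varphi(R)$ and enlarge it within $R$ to size $d$. Monotonicity shows that the value is unchanged, and locality gives the rest. Part (ii) follows from monotonicity. For (iii), apply (i) to $B\cup\{s\}$. The resulting $d$-set has value larger than $\varphi(B)$, so it differs from $B$. □

### *Degenerate Problems from Hypergraphs*

A family $\mathcal G$ of $d$-subsets of an $m$-set is *simplex-free* if no $(d+1)$-set has all its $d$-subsets in $\mathcal G$. Let $\operatorname{ex}(m,d)$ be the largest size of such a family. The use of these families for lower bounds is due to Calafiore [3]. We need the following finite version.

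**Lemma 2.3.** *For $n\ge m$, there is an LP-type problem with $n$ constraints and combinatorial dimension at most $d$ such that $\operatorname{prob}(V_r\ge k)=\tau(\operatorname{ex}(m,d))$ for all $r$.*

*Proof.* Fix $A\subseteq S$ with $|A|=m$, and a largest simplex-free family $\mathcal G$ on $A$. Define

$$\varphi(R):=\begin{cases}|R\cap A|,&\text{if } |R\cap A|<d\text{ or }R\cap A\in\mathcal G,\\ d+1,&\text{otherwise.}\end{cases}$$

This function is monotone. We have $V(R)=A\setminus R$ in the first case and $V(R)=\emptyset$ in the second. Nested sets with the same value at most $d$ have the same intersection with $A$, so locality holds.

In the first case, $R\cap A$ has at most $d$ elements and the same value as $R$. In the second case, $R\cap A$ contains a $d$-set outside $\mathcal G$, because $\mathcal G$ is simplex-free, and this $d$-set has value $d+1$. Hence the dimension is at most $d$.

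Finally, $|A\setminus R|\ge k$ in the first case, so the heavy sets are exactly the sets of that case. □

## 3. Tail Estimates

For this section, fix an LP-type problem $(S,\varphi)$ with $n\ge m$ constraints and combinatorial dimension at most $d$. In Lemma 2.3, the whole tail is governed by one number, the size of $\mathcal G$. A general problem has no distinguished set of $m$ constraints on which such a family could live. We use an $m$-dimensional vector space in its place.

Counting by triangular systems in an exterior algebra goes back to Lovász [14], Kalai [11], and Alon and Kalai [1], and the proof of Lemma 3.1 follows their pattern. That method alone gives $\tau\big(\binom md\big)$. The improvement comes from showing that certain basis vectors can be left out, and that there must be many of them.

### *Pivots*

Let $M:=\mathbb R^m$. Choose vectors $a_s\in M$, $s\in S$, such that any $m$ of them are linearly independent, for example distinct points on the moment curve. For $B\subseteq S$, let $a_B$ be the exterior product of the $a_s$, $s\in B$, taken in a fixed order of $S$. If $B$ is a heavy $d$-set, then $|B\cup V(B)|\ge m$, and therefore

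$$\text{the vectors } a_s,\ s\in B\cup V(B),\ \text{span } M.\tag{3}$$

List all $d$-subsets of $S$ in order of nonincreasing value. Among sets of equal value, list the heavy ones first. Call $B$ a *pivot* if $a_B$ is not a linear combination of the vectors $a_C$ with $C$ listed before $B$. The vectors of the pivots form a basis of $\Lambda^dM$, so there are exactly $\binom md$ pivots.

Let $h$ be the number of heavy pivots. This number does not depend on $r$, and it controls the tail for all sample sizes.

**Lemma 3.1.** $\operatorname{prob}(V_r\ge k)\le\tau(h)$ *for $0\le r\le n$.*

*Proof.* For $r<d$ we have $\tau(h)=1$, so assume $r\ge d$. We construct a vector space $U$ of dimension at most $\binom nr\tau(h)$, and then find linearly independent vectors in it, one for each heavy $r$-set.

Let $e_s$, $s\in S$, be the standard basis of $\mathbb R^S$, with exterior products $e_R$, $R\subseteq S$. The linear map $\psi\colon\mathbb R^S\to M$ with $\psi(e_s)=a_s$ is onto, so its kernel $W$ has dimension $n-m$. We also write $\psi$ for the induced maps of exterior powers. Define

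$$H:=\operatorname{span}\{a_C\mid C\text{ a heavy pivot}\},\qquad Y:=\{y\in\Lambda^d\mathbb R^S\mid\psi(y)\in H\},\qquad U:=Y\wedge\Lambda^{r-d}W.$$

Use $\psi$ to identify a complement of $W$ with $M$, so that $\mathbb R^S=M\oplus W$. Then

$$Y=H\oplus\bigoplus_{j<d}\big(\Lambda^jM\wedge\Lambda^{d-j}W\big),$$

and consequently

$$U\subseteq\big(H\wedge\Lambda^{r-d}W\big)\oplus\bigoplus_{j<d}\big(\Lambda^jM\wedge\Lambda^{r-j}W\big).$$

Since $\dim H=h$, the right-hand side has dimension $\binom nr\tau(h)$.

**Claim.** *For every heavy $r$-set $R$, the space $U$ contains a vector*

$$z_R=\pm e_R+\sum_{|Q|=r,\ \varphi(Q)>\varphi(R)}c_Q\,e_Q.\tag{4}$$

To prove this, choose a heavy $d$-set $B\subseteq R$ as in Fact 2.2(i). Write $a_B=\sum_C\alpha_Ca_C$, where $C$ ranges over the pivots that equal $B$ or precede it. Every light pivot $C$ in this sum has $\varphi(C)>\varphi(B)$, because a light set of equal value would be listed after $B$. Put

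$$y:=e_B-\sum_{C\text{ light}}\alpha_C\,e_C.$$

Then $\psi(y)$ is a combination of the vectors of heavy pivots, so $y\in Y$.

Each $s\in R\setminus B$ lies outside $B\cup V(B)$, as $V(B)=V(R)$. By (3), there is a vector

$$w_s=e_s-\sum_{t\in B\cup V(B)}\mu_{s,t}\,e_t\ \in W.$$

Define

$$z_R:=y\wedge\bigwedge_{s\in R\setminus B}w_s\ \in U,$$

and expand the product. There are two kinds of terms.

- A nonzero term that uses a light pivot $C$ from $y$ is a multiple of some $e_Q$ with $Q\supseteq C$. Then $\varphi(Q)\ge\varphi(C)>\varphi(B)=\varphi(R)$.
- A term that uses $e_B$ equals $\pm e_R$ if it takes $e_s$ from every $w_s$. It vanishes if it takes some $e_t$ with $t\in B$. Every other nonzero term is a multiple of some $e_Q$ with $Q\supseteq B$ and $Q\cap V(B)\ne\emptyset$. Then $\varphi(Q)>\varphi(R)$ by Fact 2.2(ii).

This proves the claim.

Now consider a nontrivial linear combination of the $z_R$. Among the sets with nonzero coefficient, let $R$ have the smallest value. By (4), $e_R$ occurs in $z_R$ and in no other vector of the combination, so the combination is nonzero. The $z_R$ are thus linearly independent, and there are at most $\dim U$ heavy $r$-sets. □

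It remains to bound $h$. For a simplex-free family, every $(d+1)$-set contains a $d$-set outside the family, and double counting shows that at least a fraction $1/(d+1)$ of all $d$-sets are outside. The same holds for pivots, with spanning in place of containment.

**Lemma 3.2.** $\displaystyle h\le\frac d{d+1}\binom md.$

*Proof.* Let $I\subseteq\Lambda^{d+1}M$ be the sum of the spaces $a_C\wedge M$, over all light pivots $C$. We show by induction along the list that $a_B\wedge M\subseteq I$ for every $d$-set $B$.

For a light pivot this is the definition. If $B$ is not a pivot, then $a_B$ is a combination of earlier vectors, and the induction hypothesis applies.

Let $B$ be a heavy pivot. By (3), it suffices to show that $a_B\wedge a_s\in I$ for $s\in B\cup V(B)$. For $s\in B$ the product is zero. For $s\in V(B)$, Fact 2.2(iii) provides $b\in B$ such that $B':=(B\setminus\{b\})\cup\{s\}$ precedes $B$. Hence

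$$a_B\wedge a_s=\pm\,a_{B'}\wedge a_b\in I.$$

As the $a_B$ span $\Lambda^dM$, we conclude that $I=\Lambda^{d+1}M$. Each space $a_C\wedge M$ has dimension $m-d=k$, and there are $\binom md-h$ light pivots. Therefore

$$\left(\binom md-h\right)k\ \ge\ \binom m{d+1}=\frac k{d+1}\binom md.\qquad\square$$

### *Dimension Two*

For $d=2$, simplex-free families are triangle-free graphs, and Mantel's theorem [15] gives $\operatorname{ex}(m,2)=\lfloor m^2/4\rfloor$. A classical proof removes the two endpoints of an edge and applies induction. We adapt it to vectors. (Kalai and Nevo [12] have given a different extension of Mantel's theorem to the exterior algebra.)

Let $(x_1,y_1),\dots,(x_N,y_N)$ be pairs of vectors in a real vector space $M$. Let $J_i\subseteq\Lambda^2M$ be the span of $x_1\wedge y_1,\dots,x_i\wedge y_i$, with $J_0=0$. Call the index $i$

- *new*, if $J_i\ne J_{i-1}$, and
- *closed*, if $M$ is spanned by $x_i$, $y_i$ and the vectors $z$ that satisfy $x_i\wedge z\in J_{i-1}$ or $y_i\wedge z\in J_{i-1}$.

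**Lemma 3.3.** *If $\dim M=m$, then at most $m^2/4$ indices are both new and closed.*

*Proof.* We use induction on $m$. For $m\le1$, no index is new. Let $m\ge2$, and let $i$ be the first index that is new and closed; if there is none, we are done. The vectors $x:=x_i$ and $y:=y_i$ are linearly independent, since $x\wedge y\ne0$.

Let $\bar M:=M/\operatorname{span}(x,y)$, and let $K$ be the kernel of the projection $\Lambda^2M\to\Lambda^2\bar M$. Then

$$\dim K=\binom m2-\binom{m-2}2=2m-3.$$

As $i$ is closed, we can extend $x,y$ to a basis of $M$ by vectors $z_1,\dots,z_{m-2}$ such that $u_\ell\wedge z_\ell\in J_{i-1}$ for suitable $u_\ell\in\{x,y\}$. These $m-2$ products are linearly independent and lie in $K$. Hence

$$\dim(J_{i-1}\cap K)\ge m-2.\tag{5}$$

Project all pairs to $\bar M$. The spaces $\bar J_j$ of the projected sequence are the images of the $J_j$, so

$$\dim J_j=\dim\bar J_j+\dim(J_j\cap K).$$

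Moreover, a closed index remains closed in the projected sequence.

Let $j$ be new and closed, so that $j\ge i$. One of the two summands increases from $j-1$ to $j$. If the first does, then $j$ is new and closed in the projected sequence. By induction, this happens at most $(m-2)^2/4$ times. By (5), the second summand increases at most $(2m-3)-(m-2)=m-1$ times from index $i$ on. The total is at most

$$\frac{(m-2)^2}4+m-1=\frac{m^2}4.\qquad\square$$

**Corollary 3.4.** *If $d=2$, then $h\le m^2/4$.*

*Proof.* Apply Lemma 3.3 to the pairs $(a_u,a_v)$, where $\{u,v\}$ runs through our list. The pivots correspond to the new indices. If $B=\{u,v\}$ is heavy and $s\in V(B)$, then $\{u,s\}$ or $\{v,s\}$ precedes $B$, by Fact 2.2(iii). Together with (3), this shows that the index of $B$ is closed. □

### *The Upper Bound and Its Sharpness*

*Proof of Theorem 1.1.* Since $h$ is an integer, Lemma 3.2 and Corollary 3.4 give $h\le\gamma(k,d)$. The function $\tau$ is nondecreasing, so (i) follows from Lemma 3.1.

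For (ii), it suffices by Lemma 2.3 to exhibit a simplex-free family of size $\gamma(k,d)$. For $d=2$, take a balanced complete bipartite graph on $m$ vertices.

Let $d\ge3$. A family is simplex-free exactly if every $(d+1)$-set contains a $d$-set outside it. Passing to complements within the $m$-set, we get $\operatorname{ex}(m,d)=\binom md-T$, where $T$ is the least number of $k$-sets such that every $(k-1)$-set lies in one of them. Because $\binom md/(d+1)=\binom m{k-1}/k$, we need to verify that

$$T=\left\lceil\frac1k\binom m{k-1}\right\rceil.$$

This holds for $k=1$, where $T=1$, and for $k=2$, where $T=\lceil m/2\rceil$. It also holds if there is a Steiner system $S(k-1,k,m)$, that is, a family of $k$-sets containing every $(k-1)$-set exactly once.

By Keevash's theorem [13], for fixed $k$ such a system exists for all sufficiently large $m$ such that $k-i$ divides $\binom{m-i}{k-1-i}$ for $0\le i\le k-1$. These conditions hold for $m=k$, and they are preserved when a multiple of $(k!)^2$ is added to $m$. Thus they hold for infinitely many $m$.

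For (iii), we use the theorem of Pikhurko [18] that $1-\pi_d\le6.239/(d+1)$ for all $d$, where $\pi_d=\lim_{m\to\infty}\operatorname{ex}(m,d)/\binom md$. (The constant has been improved in [7].) Restricting a simplex-free family to a random subset of its vertices keeps it simplex-free and preserves its density on average. Hence $\operatorname{ex}(m,d)\ge\pi_d\binom md$ for every $m$, and Lemma 2.3 completes the proof. □

## 4. Applications

In this section $d\ge2$, and all LP-type problems have combinatorial dimension at most $d$.

### *Violator Sets and Higher Moments*

In a regular, nondegenerate problem, exactly $\binom{k+d-1}{d-1}$ bases of size $d$ have $k$ violators [9, Theorem 4.1]. In a degenerate problem many bases can share their violators, so it is natural to count violator sets.

**Corollary 4.1.** *If $k\ge1$ and $n\ge k+d$, then at most $\gamma(k,d)$ sets of size $k$ are of the form $V(R)$ with $\varphi(R)\ne\perp$. This is best possible in the cases of Theorem 1.1(ii).*

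*Proof.* Add the non-violators of $R$ to $R$, one at a time. By locality, neither the value nor the set of violators changes, so $V(S\setminus V(R))=V(R)$. The sets in question are therefore the complements of the heavy sets of size $n-k$. For $r=n-k$ we have $\binom nr\tau(h)=h$, and Theorem 1.1 applies. □

In dimension two, the largest possible number of violator sets of size $k$ is thus exactly $\lfloor(k+2)^2/4\rfloor$, compared with $k+1$ in the regular, nondegenerate case.

We also get a counterpart of the moment formula [9, Theorem 4.4] for degenerate problems.

**Corollary 4.2.** *For $r\ge d$ and $1\le j\le n-r$,*

$$E\left(\binom{V_r}j\right)\le\gamma(j,d)\,\frac{\binom n{r+j}}{\binom nr}.$$

*Proof.* The left-hand side, multiplied by $\binom nr$, counts the pairs $R\subseteq L$ with $|R|=r$, $|L|=r+j$, $\varphi(R)\ne\perp$ and $L\setminus R\subseteq V(R)$. For fixed $L$, the restriction of $\varphi$ to the subsets of $L$ is an LP-type problem of dimension at most $d$. The sets $L\setminus R$ are violator sets of size $j$ in that problem, so Corollary 4.1 allows at most $\gamma(j,d)$ of them. □

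As $\gamma(1,d)=d$, the case $j=1$ is the bound given by the sampling lemma.

### *Bernoulli Sampling*

Suppose that each constraint enters the sample independently with probability $p$. The estimate then does not involve $n$.

**Corollary 4.3.** *If $k\ge1$ and $n\ge m=k+d$, the probability that such a sample has a defined value and at least $k$ violators is at most*

$$\sum_{j=0}^{d-1}\binom mjp^j(1-p)^{m-j}+\gamma(k,d)\,p^d(1-p)^k.$$

*This is attained in the cases of Theorem 1.1(ii).*

*Proof.* Multiply Theorem 1.1(i) by $\binom nrp^r(1-p)^{n-r}$, sum over $r$, and use

$$\sum_r\binom{n-m}{r-j}p^r(1-p)^{n-r}=p^j(1-p)^{m-j}.\qquad\square$$

### *Independent Constraints*

Let $Z_1,Z_2,\dots$ be independent constraints with a common distribution. Consider a rule that assigns to each finite list of constraints a set of rejected constraints, in a jointly measurable way. The risk $\rho_r$ is the probability, given $Z_1,\dots,Z_r$, that the rule applied to this list rejects a fresh constraint.

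Say that the rule has *dimension at most $d$* if, for every $n$, there is almost surely an LP-type problem on $\{1,\dots,n\}$ with the following properties:

- it has dimension at most $d$ and no undefined values;
- an index $i\notin R$ violates $R$ exactly if the sublist indexed by $R$ rejects $Z_i$.

This includes the ordered rules with boundaries of size at most $d$ over which the supremum $P_{r,d}(\varepsilon)$ in (2) is taken [3, Section 2.5].

**Theorem 4.4.** *Let $r\ge d\ge2$ and $0<\varepsilon<1$. Every rule of dimension at most $d$ satisfies*

$$\operatorname{prob}(\rho_r>\varepsilon)\le\beta_0+\dots+\beta_{d-1}+c_d\,\beta_d,$$

*where $c_2=1/2$ and $c_d=d/(d+1)$ for $d\ge3$. In particular,*

$$P_{r,2}(\varepsilon)=(1-\varepsilon)^r+r\varepsilon(1-\varepsilon)^{r-1}+\frac12\binom r2\varepsilon^2(1-\varepsilon)^{r-2}.$$

*Proof.* Let $n$ be large and $k:=\lceil\varepsilon n\rceil$. Let $N_n$ be the number of constraints among $Z_{r+1},\dots,Z_n$ that are rejected by the list $Z_1,\dots,Z_r$.

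For every fixed $r$-subset of $\{1,\dots,n\}$, the number of violators has the same distribution as $N_n$. Hence $\operatorname{prob}(N_n\ge k)$ is the expected fraction of heavy $r$-sets. By Theorem 1.1(i),

$$\operatorname{prob}(N_n\ge k)\le\tau(\gamma(k,d)).$$

Now let $n\to\infty$. Then $m/n\to\varepsilon$, so $\binom mj\binom{n-m}{r-j}/\binom nr\to\beta_j$ for each $j$. Also $\gamma(k,d)/\binom md\to c_d$. The right-hand side therefore tends to the asserted bound.

By the law of large numbers, $N_n/n\to\rho_r$ almost surely. Fatou's lemma gives $\operatorname{prob}(\rho_r>\varepsilon)\le\liminf_n\operatorname{prob}(N_n\ge k)$, which proves the inequality. For $d=2$ it coincides with Calafiore's lower bound in (2). □

### *The Chernoff-Type Estimate and Clarkson's Reduction Scheme*

We finally record that (1) holds without nondegeneracy. This needs only the weaker bound $\tau\big(\binom md\big)$, so we do not count it as new.

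Let $r\ge d$ and $k:=\lceil(1+\lambda)dn/r\rceil$. If $k+d>n$, then $V_r<k$ always. Otherwise, $\tau\big(\binom md\big)$ is the probability that a hypergeometric variable with mean $mr/n\ge(1+\lambda)d$ is at most $d$. The Chernoff bound applies to such variables [10] and yields

$$\operatorname{prob}\Big(V_r\ge(1+\lambda)d\,\frac nr\Big)\le\exp\big(-(\lambda-\ln(1+\lambda))\,d\big)\le\exp\Big(-\frac{\lambda^2}{2(1+\lambda)}\,d\Big).$$

Theorem 1.1 also applies to the simplified Clarkson algorithm of [9], started from a basis with a defined value. By [9, Lemma 5.4], the constraints added to the initial working set are the violators of the initial sample in an auxiliary LP-type problem of dimension at most $\binom{d+1}2$. The theorem, with this number in place of $d$, bounds the tail of their number whether or not the input is degenerate.

## 5. Conclusion

For every choice of parameters, the worst-case value of $\operatorname{prob}(V_r\ge k)$ lies between $\tau(\operatorname{ex}(m,d))$ and $\tau(\gamma(k,d))$. The two ends agree in dimension two and in the other cases of Theorem 1.1(ii).

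We have not determined the worst case for $d\ge3$ and general $k$. Doing so for all parameters would solve Turán's hypergraph problem. Indeed, for $n=m$ and $r=d$ the heavy $d$-sets form a simplex-free family, by Fact 2.2(i), so their largest possible number is exactly $\operatorname{ex}(m,d)$.

Two questions seem more accessible. The first is whether $c_d$ in Theorem 4.4 can be lowered to $1-1/d$, which would match the bound $\pi_d\le1-1/d$ of de Caen [6]. By Lemma 3.1, it would suffice to extend Lemma 3.3 suitably to higher exterior powers. The second is whether $\tau(\operatorname{ex}(m,d))$ is always an upper bound. This could be decided without knowing the Turán numbers, by turning any LP-type problem into a simplex-free family that is at least as large as its set of heavy pivots.
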